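# The Cost of Forcing Clauses in DQBF Solving by Definition Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DQBF algorithm of Reichl, Slivovsky, and Szeider, implemented in the solver Pedant, repairs candidate Skolem functions by introducing arbiter variables or by adding forcing clauses. Its termination argument gives a doubly exponential bound on the number of iterations, although a plain variant without forcing clauses needs only exponentially many. We show that the doubly exponential bound is tight. There are false QBFs of size $O(n)$, with Q-resolution refutations of size $O(n)$, that the algorithm needs $2^{\Omega(2^n)}$ iterations to refute in every run that uses the default value false and minimal cores.

Our second result holds for all choices of default values and cores. It concerns a calculus in which SAT calls are free and each arbiter variable stands for one value of a Skolem function. We construct DQBFs of size $O(n)$ that can be refuted with $2^{n+1}$ arbiter variables, but for which every refutation with at most $4^{n-1}$ of them has $2^{\Omega(2^n)}$ clauses. With $O(n4^n)$ arbiter variables, $O(n4^n)$ clauses suffice. A similar trade-off holds for every fixed bound on the number of existential literals in a forcing clause. All results concern solving without preprocessing or unate detection.

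## 1 Introduction

Many decision procedures for problems beyond NP are loops around a SAT solver. This is true for quantified Boolean formulas (QBFs), and also for dependency QBFs (DQBFs), where each existential variable has its own set of universal variables on which it may depend. A basic question about such a procedure is how many iterations it needs when SAT calls are free. If every iteration expands a new universal assignment, the number is at most exponential.

Reichl, Slivovsky, and Szeider [17] introduced a DQBF algorithm that works with Skolem functions directly. It underlies the solver Pedant, a later version of which solved the most instances in the DQBF track of the QBF Gallery 2023 [11]. The algorithm extracts definitions where it can and repairs the remaining functions by counterexample-guided inductive synthesis (CEGIS).

It has two kinds of repair. An *arbiter variable*, or *arbiter*, names the value of a Skolem function at one point and leaves the choice of this value to a SAT solver. A *forcing clause* records that a value already follows from the values of existing arbiters. The purpose of forcing clauses is to keep the number of arbiters small. Termination is proved by counting the clauses that can be added, which gives a doubly exponential bound.

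In this paper, we show that this bound is attained even on easy QBFs. Our formulas have size $O(n)$ and Q-resolution refutations of size $O(n)$. If cores are minimal and unconstrained variables default to false, the algorithm needs $2^{\Omega(2^n)}$ iterations to refute them, however its other choices are made (Theorem 1). The implementation in [17] uses such a constant default value. The formulas describe the parity of $2^n$ values of a Skolem function. The algorithm forces all intermediate results instead of naming them, and so has to express parities by clauses over the inputs.

We then ask whether better heuristics could keep both the number of arbiters and the number of clauses small. We define a calculus that covers arbitrary counterexamples, cores, and default functions, and prove a trade-off for it (Theorem 2). On our formulas, about the square root of the number of possible arbiters suffices for a refutation. However, refutations stay doubly exponential until the number of arbiters is within a factor $O(n)$ of the maximum. For every $t$, there are such formulas for forcing clauses with $t$ existential literals, and with $t+1$ literals the same formulas need no arbiters at all. We do not model preprocessing or unate detection.

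Section 2 recalls the algorithm. Section 3 presents the calculus, the formulas, and the lower bounds. Section 4 compares them with earlier work, and Section 5 discusses what they leave open.

## 2 Preliminaries

*Dependency Quantified Boolean Formulas.* We identify assignments with conjunctions of literals and write $[V]$ for the set of assignments of $V$. A DQBF $\Phi$ has universal variables $U$, existential variables $E$, a dependency set $D(e)\subseteq U$ for each $e\in E$, and a CNF matrix $\varphi$. It is a QBF if the dependency sets are linearly ordered by inclusion.

An *annotated variable* $e^\pi$, where $\pi\in[D(e)]$, stands for the value of the Skolem function of $e$ at $\pi$. For $\sigma\in[U]$ we abbreviate $e^{\sigma|_{D(e)}}$ to $e^\sigma$ and let $X(\sigma)=\{e^\sigma\mid e\in E\}$. The formula $\varphi^\sigma$ is obtained from $\varphi$ by applying $\sigma$ and replacing each $e$ by $e^\sigma$. The DQBF is true if and only if $\bigwedge_\sigma\varphi^\sigma$ is satisfiable.

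*Q-Resolution.* This system has resolution on existential variables, with non-tautological resolvents, and universal reduction. The latter removes a universal literal from a clause if no existential variable of the clause depends on it. Q-resolution is sound for DQBF [2].

*The CEGIS Algorithm.* We summarize Algorithm 2 of [17]. It maintains the following objects, all initially empty:

- a set $A$ of annotated variables, the arbiters;
- arbiter clauses $\varphi_A$, which express $\pi\to(e\leftrightarrow e^\pi)$ for each $e^\pi\in A$;
- forcing clauses $\varphi_F$;
- a set of *blocking clauses* over $A$, and an assignment $\tau\in[A]$ satisfying them.

Let $\psi=\varphi\wedge\varphi_A\wedge\varphi_F$. An iteration has five steps.

1. Extract definitions. A variable $e$ is *defined* if its value in the satisfying assignments of $\psi$ is a function of $D(e)\cup A$. The implementation also admits other existential variables with dependency sets contained in $D(e)$ as arguments. Our lower bounds cover both versions.
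2. Find a *counterexample* $\sigma\in[U\cup E]$ such that $\sigma\cup\tau$ satisfies $\neg\varphi\wedge\varphi_A\wedge\varphi_F$ and the definitions. Failing that, find $\sigma\in[U]$ such that $\varphi_A\wedge\varphi_F\wedge\sigma\wedge\tau$ is unsatisfiable. If neither exists, return true.
3. Compute a *core* $\rho\subseteq\sigma\cup\tau$ such that $\psi\wedge\rho$ is unsatisfiable. Let $\chi=\psi\wedge\sigma|_U\wedge\tau$. Call an existential literal $\ell\in\rho$ *implied* if $\chi\vDash\ell$, *refuted* if it is not implied and $\chi\vDash\neg\ell$, and *open* otherwise.
4. For each refuted literal $\ell$, with variable $e$, choose $\kappa\subseteq\sigma|_U\cup\tau$ such that $\psi\wedge\kappa\vDash\neg\ell$. Add the forcing clause $\neg(\kappa|_{D(e)\cup A})\vee\neg\ell$. If a clause was added, start the next iteration.
5. Introduce the arbiter $e^\sigma$ for the variable $e$ of each open literal. Add a blocking clause $\neg\kappa$. Here $\kappa$ is a partial assignment of $A$, consistent with $\tau$, such that $\psi\wedge\sigma|_U\wedge\kappa$ is unsatisfiable for the updated $\psi$. Choose a new $\tau$, or return false if there is none.

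A run *uses minimal cores* if $\rho$ in Step 3 is always minimal under inclusion. It *uses the default value false* if every existential variable that is true in a counterexample is either defined or made true by an arbiter or forcing clause whose other literals are false.

Every iteration that does not return true adds a new clause. If $\Phi$ has $M$ annotated variables, there are therefore at most $3^{|U|+|E|+M}+1$ iterations.

For comparison, consider a plain variant without forcing clauses. It extracts definitions once, from $\varphi$. It answers each counterexample by introducing arbiters for all undefined variables and blocking their current combination of values. No counterexample can recur, so this variant needs at most $2^{|U|+|E|}+1$ iterations.

## 3 Lower Bounds for Forcing Clauses

We first translate runs of the algorithm into a calculus. We then define a family of formulas and prove one lower bound (Proposition 2), from which both theorems will follow.

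### 3.1 A Calculus for Arbiters and Forcing

**Definition 1.** Let $A$ be a set of annotated variables, called arbiters, and let $t\ge1$. A *line* is a pair $(C,B)$, read as the clause $C\vee B$. Its *arbiter part* $C$ is a clause over $A$, and $B$ is a clause with at most $t$ literals over arbitrary annotated variables.

A *refutation of order $t$ over $A$* is a sequence of lines ending in $(\emptyset,\emptyset)$. For each line $(C,B)$ there must be $\sigma_1,\dots,\sigma_t\in[U]$ such that, with $X=X(\sigma_1)\cup\dots\cup X(\sigma_t)$:

- $\mathit{var}(B)\subseteq X$, and
- $C\vee B$ is entailed by $\varphi^{\sigma_1}\wedge\dots\wedge\varphi^{\sigma_t}$ together with the earlier lines $(C',B')$ that satisfy $\mathit{var}(B')\subseteq X$. We call these lines *visible*.

The *cost* of a refutation is the number of distinct arbiter parts in it.

The calculus is sound, since every line follows from $\bigwedge_\sigma\varphi^\sigma$. If all annotated variables are arbiters, every false DQBF has a refutation of order 1 and cost at most $|\varphi|2^{|U|}+1$, which lists the instantiated clauses. The cost measure is generous. Entailment is free, and once an arbiter part has been paid for, so is all propagation under it.

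**Proposition 1.** *Suppose the CEGIS algorithm returns false after $T$ iterations, with final arbiter set $A$. Then $|A|\le|E|T$, and there is a refutation of order 1 over $A$ of cost at most $|E|T+1$.*

*Proof.* We translate clauses in the order of their creation. A blocking clause $\neg\kappa$ becomes $(\neg\kappa,\emptyset)$. A forcing clause $\neg(\kappa|_{D(e)\cup A})\vee\ell$ becomes the lines $(\neg(\kappa|_A),\ell^\pi)$ for all $\pi\in[D(e)]$ consistent with $\kappa$.

Let $\sigma\in[U]$, and let $\mu$ be an assignment of the annotated variables that satisfies $\varphi^\sigma$ and the lines visible so far. Define $\mu^*$ to agree with $\sigma$ on $U$ and with $\mu$ on $A$, and put $\mu^*(e)=\mu(e^\sigma)$. Then $\mu^*$ satisfies $\varphi$ and $\varphi_A$. It also satisfies each current forcing clause, because either $\sigma$ satisfies that clause or its line for $\sigma|_{D(e)}$ is visible. Thus $\mu^*\vDash\psi$.

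To justify the line of a blocking clause, apply this to the universal assignment from Step 5. To justify $(\neg(\kappa|_A),\ell^\pi)$, apply it to any $\sigma$ extending $\pi\cup\kappa|_U$ and use $\psi\wedge\kappa\vDash\ell$. At the end the blocking clauses are unsatisfiable, which justifies $(\emptyset,\emptyset)$. Each iteration contributes at most $|E|$ arbiters and at most $|E|$ arbiter parts. ∎

**Remark 1.** The calculus also covers several extensions suggested in [17].

- Learned default functions only affect the choice of counterexamples, which the proof above does not use.
- Suppose a conjunction of arbiter literals forces the value of $e$ on a set of assignments described by an arbitrary formula. This partial definition under assumptions adds at most one to the cost.
- Arbiters for partial assignments are covered provided that the derived clauses are justified by reading each arbiter at one fixed completion of its assignment. Instantiation-based refutations [10] admit such a reading.

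### 3.2 The Formulas

Fix $q\ge2$, $d\ge2$, and $h\ge0$. The DQBF $\Phi(q,d,h)$ has the universal variables $u_1,\dots,u_d$, $v_1,\dots,v_h$, $w_1$, and $w_2$. We write $u_{\le i}=\{u_1,\dots,u_i\}$ and $v_{\le j}=\{v_1,\dots,v_j\}$, with the empty set for indices below 1. The existential variables are as follows.

| Variable | Range | Dependency set |
|---|---|---|
| $c_r$ | $r\in\mathbb Z_q$ | $u_{\le d}$ |
| $p_{i,b,r}$ | $1\le i\le d$, $b\in\{0,1\}$, $r\in\mathbb Z_q$ | $u_{\le i-1}\cup v_{\le h-i+1}$ |
| $o_j$ | $1\le j\le h$ | $v_{\le j}$ |
| $o'_j$ | $1\le j\le h$ | $v_{\le j-1}$ |
| $g_1,g_2$ | | $u_{\le d}\cup\{w_1,w_2\}$ |

Let $o_0$ denote the constant false, and let $[u_i=b]$ be the literal that is true when $u_i=b$. Consider the following clauses, for all $b\in\{0,1\}$ and $r,s\in\mathbb Z_q$:

$$
\begin{aligned}
&(1)\quad c_0\vee\dots\vee c_{q-1},\\
&(2)\quad [u_d=b]\wedge c_r\to p_{d,b,r},\\
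&(3)\quad [u_i=b]\wedge p_{i+1,0,r}\wedge p_{i+1,1,s}\to p_{i,b,r+s} &&(1\le i<d),\\
&(4)\quad p_{1,0,r}\wedge p_{1,1,s}\to o_h,\\
&(5)\quad \neg v_j\wedge o_j\to o'_j,\qquad v_j\wedge o_j\wedge o'_j\to o_{j-1} &&(1\le j\le h).
\end{aligned}
$$

The matrix consists of:

- the clauses expressing $g_1\leftrightarrow w_1$ and $g_2\leftrightarrow w_2$;
- clause (1), extended by $g_1\vee g_2$;
- clauses (2)–(5), each extended by $\neg g_1\vee\neg g_2$.

Thus (1) is active when $w=(0,0)$, the Horn clauses (2)–(5) are active when $w=(1,1)$, and none of them is active when $w_1\ne w_2$. Using the copies $g_i$ ensures that universal reduction does not apply to the matrix. For $h=0$ the formula is a QBF.

We obtain $\Phi^+(q,d,h)$ by adding to each $D(e)$ a fresh universal variable $z_e$ that does not occur in the matrix. The dependency sets are then pairwise incomparable. Hence the extended dependencies of [16, 17], which rely on inclusions between dependency sets, add nothing on $\Phi^+$.

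**Lemma 1.** *Both $\Phi(q,d,h)$ and $\Phi^+(q,d,h)$ have Q-resolution refutations with $O(q^2d+h)$ clauses of width $O(q)$.*

*Proof.* Resolving on $g_1,g_2$ and reducing $w_1,w_2$ yields (1)–(5). Let $P_{i,b}=\bigvee_r p_{i,b,r}$. We obtain $P_{d,b}$ by resolving (1) with the clauses (2) and reducing $u_d$.

Suppose $P_{i+1,0}$ and $P_{i+1,1}$ have been derived. For each $r$, resolving $P_{i+1,1}$ with $q$ of the clauses (3) gives $\neg[u_i=b]\vee\neg p_{i+1,0,r}\vee P_{i,b}$. We resolve these with $P_{i+1,0}$ and reduce $u_i$ to get $P_{i,b}$.

In the same way, $P_{1,0}$, $P_{1,1}$, and (4) give $o_h$. From $o_j$ we derive first $o'_j$ and then $o_{j-1}$ using (5), reducing $v_j$ each time. Finally, $o_0$ is the empty clause. ∎

The expansion of these formulas consists of $2^h$ overlapping binary trees, one for each $\nu\in\{0,1\}^h$. A *node* is a nonempty binary string of length at most $d$, and a *leaf* is a node of length $d$. A node is *below* each of its prefixes, including itself.

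For a leaf $\lambda$, let $c_{\lambda,r}$ be $c_r$ annotated with $u=\lambda$. For a node $\beta=\alpha b$ of length $i$, let $p^\nu_{\beta,r}$ be $p_{i,b,r}$ annotated with $\alpha$ on $u_{\le i-1}$ and with $\nu$ on $v_{\le h-i+1}$. We call the $p^\nu_{\beta,r}$ the *variables of $\beta$ in tree $\nu$*. In $\Phi^+$, each of these symbols stands for two variables that differ in the value of $z_e$. The lower bound argument treats the two alike.

In these terms, (1) chooses a residue at every leaf, and (2) and (3) add the residues along each tree. Clauses (4) and (5) assert that some tree has no sum.

### 3.3 Trees with Few Arbiters

Throughout this subsection, the formula is $\Phi(q,d,h)$ or $\Phi^+(q,d,h)$. We assume $1\le t<q$ and $2t\le d$, and we put $m=2^{d-2t}$.

**Definition 2.** A leaf $\lambda$ is *covered* by $A$ in tree $\nu$ if $A$ contains a variable $p^\nu_{\beta,r}$ for some prefix $\beta$ of $\lambda$.

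Arbiters of the form $c_{\lambda,r}$ do not cover any leaf. We fix a set $A$ and a tree $\nu$ in which at most $m/2$ leaves are covered. Variables of nodes now always refer to this tree.

A *hole* is a node of length $2t$. There are $4^t$ holes, each with $m$ leaves below it. No variable of a prefix of a hole is an arbiter, since it would cover at least $m$ leaves.

A *labelling* $x$ maps the leaves to $\mathbb Z_q$. We write $x(\beta)$ for the sum of the labels below $\beta$. The assignment $S_x$ of all annotated variables ignores the values of the $z_e$ and is defined as follows.

- $c_{\lambda,r}$ is true if and only if $x(\lambda)=r$.
- $p^\nu_{\beta,r}$ is true if and only if $x(\beta)=r$. Annotated $p$-variables outside tree $\nu$ are true.
- $o_j^\pi$ is false if and only if $\pi$ is a prefix of $\nu$.
- $(o'_j)^\pi$ is false if and only if $\pi0$ is a prefix of $\nu$.
- $g_i^\sigma$ has the value $\sigma(w_i)$.

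For a hole $\eta$, we obtain $S_{x,\eta}$ from $S_x$ by setting all variables of all prefixes of $\eta$ to false. We say that $\sigma\in[U]$ *avoids* $\eta$ if the leaf $\sigma(u_1)\cdots\sigma(u_d)$ is not below $\eta$.

**Lemma 2.** *If $\sigma$ avoids $\eta$, then $S_{x,\eta}$ satisfies $\varphi^\sigma$. Moreover, $X(\sigma)$ contains no variable of a node strictly below $\eta$, and no $c_{\lambda,r}$ with $\lambda$ below $\eta$.*

*Proof.* The equivalences for $g_1,g_2$, clause (1), and the first clause of (5) hold by definition. If the head of the second clause of (5) is false, then $\pi=\sigma(v_1)\cdots\sigma(v_{j-1})$ is a prefix of $\nu$. So is one of $\pi0$ and $\pi1$, and the body is false. The head of (4) is false only if $\sigma$ sets $v=\nu$. In that case the body is false, because one node of length 1 is a prefix of $\eta$.

Now consider an instance of (2) or (3) in $\varphi^\sigma$. If its head lies outside tree $\nu$, the head is true. Otherwise, the head is a variable of a prefix $\beta$ of the leaf selected by $\sigma$, and the $p$-variables in the body also lie in tree $\nu$. If $\beta$ is not a prefix of $\eta$, neither are its children, and the clause holds by the definition of $x(\beta)$. If $\beta$ is a prefix of $\eta$, it is a proper prefix, since $\sigma$ avoids $\eta$. Then one child of $\beta$ is a prefix of $\eta$, and the body is false.

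Finally, each variable named in the second assertion has an annotation that sets $u_1\cdots u_{2t}$ to $\eta$. Such a variable is not in $X(\sigma)$. ∎

A clause *mentions* a leaf $\lambda$ if it contains a literal on some $c_{\lambda,r}$. A *restriction* $\xi$ labels some of the uncovered leaves, and the other uncovered leaves are *free*. It *kills* a clause if its labels make one of the clause's $c$-literals true.

**Lemma 3.** *Let $\mathcal C$ be a set of fewer than $\exp(m/(16q))-4^t$ clauses. There is a restriction that leaves at least $m/8$ free leaves below every hole and kills every clause of $\mathcal C$ that mentions at least $m/8$ uncovered leaves.*

*Proof.* Independently for each uncovered leaf, leave it free with probability $1/2$ and otherwise give it a uniformly random label. A literal on such a leaf becomes true with probability at least $1/(2q)$. So a clause mentioning at least $m/8$ uncovered leaves survives with probability at most
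$$\left(1-\tfrac1{2q}\right)^{m/8}\le\exp(-m/(16q)).$$
Below a given hole, the expected number of free leaves is at least $m/4$. By the Chernoff bound, there are fewer than $m/8$ with probability at most $\exp(-m/32)\le\exp(-m/(16q))$. A union bound over the clauses and the $4^t$ holes completes the proof. ∎

**Proposition 2.** *Let $1\le t<q$, $2t\le d$, and $m=2^{d-2t}$. Suppose $A$ covers at most $m/2$ leaves in some tree. Then every refutation of order $t$ over $A$ of $\Phi(q,d,h)$ or $\Phi^+(q,d,h)$ has cost at least $\exp(m/(16q))-4^t$.*

*Proof.* Suppose there is a cheaper refutation. Apply Lemma 3 to its arbiter parts to obtain a restriction $\xi$.

Call a hole $\eta$ *available* for a clause $B$ if $B$ contains no negative literal on a variable of a prefix of $\eta$. Call a line $(C,B)$ *bad* if some hole is available for $B$ and $S_x$ falsifies $C\vee B$ for some labelling $x$ extending $\xi$. The last line is bad. Let $(C,B)$ be the first bad line, with witness $x$, and let $\sigma_1,\dots,\sigma_t$ justify it. We will find an earlier bad line.

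*Choosing a hole.* Consider the nodes of length at most $2t$ that have a variable occurring negatively in $B$, and keep those that are minimal in the prefix order. They exclude disjoint sets of holes. The fraction of unavailable holes is therefore a sum of at most $t$ powers of $1/2$, so its binary expansion has at most $t$ ones. This fraction is less than 1, and hence at most $1-2^{-t}$. It follows that at least $2^t>t$ holes are available. Each $\sigma_i$ avoids all holes but one, so some available hole $\eta$ is avoided by all the $\sigma_i$.

*Finding an earlier line.* Passing from $S_x$ to $S_{x,\eta}$ only sets variables of prefixes of $\eta$ to false. These variables do not occur in $C$, and they do not occur negatively in $B$. Thus $S_{x,\eta}$ still falsifies $C\vee B$. By Lemma 2 it satisfies every $\varphi^{\sigma_i}$. So it falsifies a visible earlier line $(C',B')$. In particular, $\eta$ is available for $B'$, since a negative literal on a prefix of $\eta$ would be true.

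*Filling the hole.* The clause $C'$ is not killed by $\xi$, so it mentions fewer than $m/8$ uncovered leaves. Choose a free leaf $\lambda$ below $\eta$ that $C'$ does not mention. For $\delta\in\mathbb Z_q$, let $x_\delta$ be obtained from $x$ by adding $\delta$ to the label of $\lambda$. Then $x_\delta$ extends $\xi$. The assignments $S_{x_\delta}$ and $S_{x,\eta}$ differ only on the variables $c_{\lambda,r}$ and on variables of prefixes of $\lambda$.

None of these variables occurs in $C'$, because $\lambda$ is neither mentioned nor covered. By Lemma 2 and visibility, those that occur in $B'$ belong to prefixes of $\eta$, and so they occur positively. A positive literal $p^\nu_{\beta,r}$ of this kind is true under $S_{x_\delta}$ exactly when $x(\beta)+\delta=r$. Since $B'$ has at most $t<q$ literals, some $\delta$ makes all of them false.

For this $\delta$, the assignment $S_{x_\delta}$ falsifies $C'\vee B'$. Hence $(C',B')$ is bad, contradicting the choice of $(C,B)$. ∎

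### 3.4 A Doubly Exponential Number of Iterations

For $n\ge2$, let $\Phi_n=\Phi(2,n,0)$. This is a QBF with $4n+4$ existential variables and $O(n)$ clauses of width at most 6. We show that the algorithm never covers a leaf of its single tree.

**Lemma 4.** *In a run on $\Phi_n$ that uses the default value false and minimal cores, every arbiter has the form $c_{\lambda,r}$.*

*Proof.* We prove the following invariant by induction on the iterations:

- $A$ is a union of pairs $\{c_{\lambda,0},c_{\lambda,1}\}$;
- the existential literal of each forcing clause is a $g$-literal or a positive $p$-literal.

If Step 2 returns an assignment of $U$ only, no arbiters or forcing clauses are created. So let $\sigma\in[U\cup E]$ be a counterexample.

Since $D(g_i)=U$, a forcing clause for a $g$-literal is entailed by $\psi$ when it is added. Deleting all such clauses therefore leaves $\psi$ unchanged up to equivalence. The other arbiter and forcing clauses contain no $w$- or $g$-variables. Under $\sigma|_U\cup\tau$, they reduce to a set $K$ of literals, all true under $\sigma$. The set $K$ assigns both or neither of $c_0$ and $c_1$. We will repeatedly use the following fact.

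$(*)$ An assignment that agrees with $\sigma\cup\tau$ on $u_{\le n}\cup A$ satisfies $\psi$ if and only if it satisfies $\varphi\wedge K$.

*Claim 1. Every $c$- or $p$-variable $e$ that is true under $\sigma$ belongs to $K$.*

If $e$ is not defined, this is the condition on default values. Suppose $e$ is defined. Modify $\sigma\cup\tau$ by setting $w_1=g_1=0$ and $w_2=g_2=1$. By $(*)$, the result satisfies $\psi$. If $K$ did not assign $e$, flipping $e$ would give another satisfying assignment. This is impossible, since definitions remain valid as $\psi$ grows. So $K$ assigns $e$, and it agrees with $\sigma$.

*Claim 2. Every refuted literal $\ell$ is a $g$-literal or a negative $p$-literal.*

As $\ell$ is not implied, $\chi$ is satisfiable and $\ell\notin K$. By Claim 1, it remains to exclude $\ell=\neg c_r$. In that case, $K$ assigns neither $c_0$ nor $c_1$. Take a satisfying assignment of $\chi$ and set $c_r=0$. If $w=(0,0)$, also set $c_{1-r}=1$. By $(*)$ the result still satisfies $\chi$, so $\ell$ is not refuted.

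*Claim 3. If no literal is refuted and some literal is open, then the open literals are exactly $\neg c_0$ and $\neg c_1$.*

Here $\chi$ is satisfiable, and each existential literal of $\rho$ is individually consistent with $\chi$. In particular, the $g$-literals in $\rho$ agree with the values of $w$ under $\sigma$.

Suppose $w\ne(0,0)$. Then $\chi$ fixes $g_1,g_2$ and reduces to a satisfiable Horn formula on the $c$- and $p$-variables. Its least model satisfies the negative $c$- and $p$-literals of $\rho$, since each is consistent with $\chi$. It satisfies the positive ones by Claim 1. Thus $\psi\wedge\rho$ is satisfiable, a contradiction.

So $w=(0,0)$. Let $\sigma'$ be $\sigma\cup\tau$ with $g_1=g_2=0$. It satisfies $\rho$ and $K$, so by $(*)$ it falsifies $\varphi$. This means that $c_0=c_1=0$ under $\sigma'$. The set $K$ assigns neither of these variables, as otherwise $\chi$ would be unsatisfiable. By $(*)$, each of the following four changes turns $\sigma'$ into a satisfying assignment of $\psi$:
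$$c_0:=1;\qquad c_1:=1;\qquad w_1:=g_1:=1;\qquad w_2:=g_2:=1.$$
Each change must therefore falsify $\rho$. So $\rho$ contains $\neg c_0$, $\neg c_1$, and, for each $i$, one of $\neg w_i$ and $\neg g_i$. These four literals already contradict $\varphi$, and by minimality they make up $\rho$. The literals $\neg g_i$ are implied. The first two changes show that $\neg c_0$ and $\neg c_1$ are not. This proves Claim 3.

Claims 2 and 3 show that Steps 4 and 5 preserve the invariant. ∎

**Theorem 1.** *The QBF $\Phi_n$ has size $O(n)$ and a Q-resolution refutation of size $O(n)$. Every run of the CEGIS algorithm on $\Phi_n$ that uses the default value false and minimal cores needs at least*
$$\frac{\exp(2^n/128)-5}{4n+4}$$
*iterations to return false.*

*Proof.* The refutation is given by Lemma 1. Suppose the run returns false after $T$ iterations. By Proposition 1, there is a refutation of order 1 and cost at most $(4n+4)T+1$ over the final arbiter set. By Lemma 4, this set covers no leaf. Proposition 2, with $t=1$, $q=2$, and $m=2^{n-2}$, shows that the cost is at least $\exp(2^n/128)-4$. ∎

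Since $\Phi_n$ has $O(2^n)$ annotated variables, the upper bound from Section 2 is $2^{O(2^n)}$. Theorem 1 is thus tight up to a constant factor in the exponent. For the default value true, the same result holds after negating all existential literals in the matrix.

**Remark 2.** The pseudocode in [17] has no default values, and its definitions use only $D(e)\cup A$. It admits runs of the kind considered in Theorem 1, so the bound also applies to its worst case.

To see this, consider in each iteration the functions that set $g_i=w_i$ and make a $c$- or $p$-variable true exactly when it belongs to $K$. They respect the dependency sets and satisfy $\varphi_A\wedge\varphi_F$, as no $g$-literal is ever refuted in such a run. They satisfy the definitions of $c$- and $p$-variables, by $(*)$ applied with $w_1\ne w_2$. The definition of $g_i$ is found in the first iteration. It is equivalent to $w_i$, because $\varphi$ is satisfiable under every universal assignment. Since $\Phi_n$ is false, these functions yield a counterexample that Step 2 may return.

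### 3.5 Trading Arbiters for Clauses

A different heuristic might place arbiters at inner nodes and so escape Proposition 2. When $h\ge d$, the trees overlap as in a butterfly network, and escaping requires many arbiters.

**Lemma 5.** *Let $2t\le d\le h$ and $|A|\le2^{h-2t}$. Then $A$ covers at most $2^{d-2t}/2$ leaves in some tree.*

*Proof.* An annotated version of $p_{i,b,r}$ fixes $h-i+1$ of the variables $v_j$. It therefore lies in $2^{i-1}$ trees and covers $2^{d-i}$ leaves in each. The number of covered leaves, averaged over all $2^h$ trees, is at most $|A|\,2^{d-1}/2^h\le2^{d-2t-1}$. ∎

**Theorem 2.** *Let $t\ge1$, $q=t+1$, and $2t\le d\le h$. The DQBF $\Phi^+(q,d,h)$ has $O(q^2d+h)$ clauses, pairwise incomparable dependency sets, and $O(qd2^h)$ annotated variables. It has a Q-resolution refutation with $O(q^2d+h)$ clauses. Moreover:*

*(a) It has a refutation of order 1 with $q2^d$ arbiters and cost at most $q^{2^d}+2^d+1$.*

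*(b) Every refutation of order $t$ with at most $2^{h-2t}$ arbiters has cost at least $\exp\big(2^{d-2t}/(16q)\big)-4^t$.*

*(c) It has a refutation of order 1 with $O(qd2^h)$ arbiters and $O(q^2d2^h)$ lines.*

*(d) It has a refutation of order $t+1$ with no arbiters and cost 1.*

*Proof.* The opening assertions follow from the construction and Lemma 1. Part (b) follows from Lemma 5 and Proposition 2.

For the upper bounds, we use only universal assignments that set every $z_e$ to 0. Call the instances of (1)–(5) under these assignments *basic clauses*. Each basic clause is entailed by a single $\varphi^\sigma$ and has its variables in $X(\sigma)$: it suffices to choose $w$ so that the clause is active. Each level $i$ of (2) and (3) contributes $O(q^22^h)$ basic clauses. Altogether there are $O(q^2d2^h)$ of them, on $O(qd2^h)$ variables.

Given a labelling $x$, start from the units $c_{\lambda,x(\lambda)}$ and apply unit propagation to the basic clauses. This derives every $p^\nu_{\beta,x(\beta)}$, then every annotated $o_j$ and $o'_j$, and finally a conflict. Together with the instances of (1), this shows that the basic clauses are unsatisfiable.

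For (a), take the $c_{\lambda,r}$ as arbiters and let $C_x=\bigvee_\lambda\neg c_{\lambda,x(\lambda)}$. Each propagation step deriving a variable $y$ gives a line $(C_x,y)$, and the conflict gives $(C_x,\emptyset)$. We also list the $2^d$ instances of (1) as arbiter parts. These and the lines $(C_x,\emptyset)$ entail the empty line.

For (c), take all variables of the basic clauses as arbiters. List $(C,\emptyset)$ for each basic clause $C$, followed by the empty line.

For (d), use only empty arbiter parts. Derive the instances of (1), then the clauses $\bigvee_r p^\nu_{\beta,r}$ from the leaves upwards, then the annotated $o_j$ and $o'_j$, and finally the empty line. Each of these clauses has at most $q$ literals and follows from one $\varphi^\sigma$ and visible lines. ∎

For fixed $t$ and $h\ge d+2t+\log_2q$, parts (a) and (b) show that the optimal cost is $2^{\Theta(2^d)}$ for every arbiter budget between $q2^d$ and $2^{h-2t}$. By (c), the upper end of this range is optimal up to a factor $O(d)$ whenever $h=o(2^d)$. Taking $t=1$, $d=n$, and $h=2n$, and applying Proposition 1, we obtain the following.

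**Corollary 1.** *The DQBF $\Phi^+(2,n,2n)$ has size $O(n)$, a Q-resolution refutation of size $O(n)$, and a refutation of order 1 with $2^{n+1}$ arbiters. Every run of the CEGIS algorithm that refutes it introduces more than $4^{n-1}$ arbiters or takes $2^{\Omega(2^n)}$ iterations. This holds for all choices of counterexamples, cores, and default functions.*

## 4 Related Work

Reichl, Slivovsky, and Szeider [17] prove that their blocking clauses are subsumed by clauses derivable in ∀Exp+Res, without bounding the size of the derivations. They observe that their simpler two-phase algorithm can be forced to enumerate the assignments of a dependency set. Pedant 2 [16] adds a wider use of extended dependencies, conflict graphs, and learned default functions. Theorem 1 makes no claim about that version. Theorem 2 applies to any version whose inferences fit Definition 1. We know of no earlier superexponential lower bound on the number of iterations of either version.

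Exponential lower bounds are known for several QBF algorithms. Janota and Marques-Silva [12] show that ∀Exp+Res does not polynomially simulate Q-resolution. Beyersdorff and Böhm [6] show that QCDCL and Q-resolution are incomparable. Bloem, Braud-Santoni, and Hadzic [8] give an exponential lower bound on the SAT calls of RAReQS, along with an expansion algorithm that makes at most $2^{|U|+1}$ calls. Böhm and Beyersdorff [9] model the core of CAQE as a proof system and prove exponential bounds with free SAT calls. Like them, we follow Beyersdorff, Hinde, and Pich [7] in discounting propositional reasoning. The gap to Q-resolution in Theorem 1 is doubly exponential, and the number of iterations far exceeds the size of the full expansion.

An arbiter set resembles a strong backdoor [18] of the expansion, and its blocking clauses resemble a backdoor DNF [14]. The closest propositional antecedent we know is due to Järvisalo and Junttila [13], who show that branching only on input variables weakens clause learning. Trade-offs in which restricting one resource pushes another beyond its unrestricted worst case were highlighted by Razborov [15] and named *supercritical* by Berkholz and Nordström [5]. Theorem 2 is a trade-off of this kind.

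Our proofs build on standard ideas. The expanded formulas are variants of pebbling contradictions [4], and their hardness ultimately comes from the fact that parity has no small CNF. Lemma 3 removes wide clauses by a restriction, as in Beame and Pitassi [3]. The induction in Proposition 2 is in the spirit of the game characterization of width by Atserias and Dalmau [1]. Here it has to handle semantic inferences with arbitrarily many premises.

## 5 Conclusion

Forcing clauses save arbiter variables, but they can raise the number of iterations from exponential to doubly exponential. With a constant default value and minimal cores, this happens on QBFs that have linear Q-resolution refutations. Within the calculus of Definition 1, there are DQBFs on which no choice of heuristics avoids it without introducing far more arbiters than a refutation requires.

The bounds suggest limiting how many forcing clauses may be spent on one annotated variable before it receives an arbiter. They also point to extensions that might do better. We have not ruled out forcing conditions given by circuits over the arbiters, which can express parity succinctly. Nor have we ruled out arbiters that assert something about all completions of a partial assignment. Preprocessing may well solve our formulas, since they have short and narrow Q-resolution refutations. It remains open whether comparable lower bounds hold for these extensions, and whether Theorem 1 has an analogue for the decision-tree default functions of Pedant 2.
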